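# A COUNTING PROOF OF THE DISTRIBUTION-FREE CONSISTENCY OF KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $m_n$ be the kernel estimate of a regression function $m$ on $\mathbb R^d$, with a bounded, nonnegative, compactly supported kernel that is bounded away from zero near the origin. Devroye and Wagner (1980) proved that if the bandwidths satisfy $h_n\to0$ and $nh_n^d\to\infty$, then $E\{|m_n(X)-m(X)|^p\}\to0$ for every distribution of $(X,Y)$ with $E\{|Y|^p\}<\infty$, $p\ge1$. We derive this theorem from one observation: if each of the $N$ points in a cell is given weight $1/N$, the cell has total weight one. The proof uses neither Stone's theorem nor any probability estimate for the number of observations in a window. It also shows that the leave-one-out errors in regression and discrimination converge, whatever the dependence among the design points.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 62H30.

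*Key words and phrases.* Kernel estimate, universal consistency, leave-one-out error, Bayes risk, dependent design.

## 1. Introduction and summary

This note gives a short proof of the universal consistency of kernel regression. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ and $(X,Y)$ be independent random elements of $\mathbb R^d\times\mathbb R$ with a common distribution. Write $\mu$ for the law of $X$, and put $m(x)=E\{Y\mid X=x\}$. Given a Borel function $k$ and bandwidths $h_n>0$, the estimate of Nadaraya (1964) and Watson (1964) is

$$m_n(x)=\frac{\sum_{j=1}^n Y_j\,k((X_j-x)/h_n)}{\sum_{j=1}^n k((X_j-x)/h_n)},\tag{1}$$

with $0/0=0$ throughout. Its error is measured by

$$J_{np}=E\Big\{\int|m_n(x)-m(x)|^p\mu(dx)\Big\}=E\{|m_n(X)-m(X)|^p\}.\tag{2}$$

**THEOREM 1** (Devroye and Wagner (1980)). *Let $1\le p<\infty$. Suppose that*

$$E\{|Y|^p\}<\infty,\tag{3}$$

$$h_n\to0\quad\text{and}\quad nh_n^d\to\infty,\tag{4}$$

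*and that*

(5) *$k$ is nonnegative and bounded, has compact support, and has a positive lower bound on a ball of positive radius about the origin.*

*Then $J_{np}\to0$.*

Stone (1977) had proved the corresponding result for nearest neighbor estimates, and Spiegelman and Sacks (1980) treated window estimates independently of Devroye and Wagner. Pointwise versions, which depend on the differentiation theorem for general measures, are due to Devroye (1981) and to Greblicki, Krzyżak and Pawlak (1984).

The difficulty in Theorem 1 is the random denominator of (1). Devroye and Wagner compare it with its mean by Chebyshev's inequality, and then control the mean by two covering lemmas for $\mu$. The simplest earlier proof known to us is that of Györfi, Kohler, Krzyżak and Walk (2002, Theorem 5.1), which is written for $p=2$ and remains the model for recent work (Aggarwal, Nichols and Turner (2026)). It invokes Stone's general theorem on local averages and verifies its five conditions. The verification needs an inverse moment inequality for the binomial distribution, an exponential bound for the probability of an empty window, and covering arguments for the support of $k$ and for the reciprocal masses of small balls.

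Here all of these probability estimates are removed. We count the test point as one of $n+1$ design points and average the error over the choice of the point left out. With the design held fixed, a single count (Lemma 1) then bounds the influence of any one response, the total variance, and the number of empty windows in a bounded region. The $\mu$-measure of a ball or cell never appears, and all $p\ge1$ are treated together. Besides the inequalities of Jensen and Minkowski, we quote only one fact, which the earlier proofs also use: for a Borel probability measure $\mu$ on $\mathbb R^d$ and $1\le p<\infty$, the continuous functions of compact support are dense in $L_p(\mu)$ (Rudin (1987), Theorems 2.18 and 3.14).

The ingredients have precedents. Combining a uniform $L_p$ bound with truncation and continuous approximation is the plan of Stone and of Devroye and Wagner. Stone also used symmetry and a deterministic count to obtain his bound for nearest neighbors. Leave-one-out averaging is standard in learning theory (Haussler, Littlestone and Warmuth (1994)), and Bressan et al. (2026) apply it to averages over fixed neighborhoods. Our count is the trivial case, for disjoint cliques, of the inequality of Caro (1979) and Wei (1981). The column sum bound drawn from it is essentially Lemma 1 of Devroye and Wagner for an empirical measure; compare the treatment of cross-validation by Kohler, Krzyżak and Walk (2003). Deterministic covering arguments for arbitrary designs and continuous $m$ were given by Kulkarni and Posner (1995) and by Kulkarni, Posner and Sandilya (2002). Our contribution is to show that the count supplies everything Theorem 1 requires of the design.

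## 2. Development

Let $\|\cdot\|$ be the maximum norm on $\mathbb R^d$. The estimate (1) is unchanged if $k$ is multiplied by a positive constant, or if $k(u)$ and $h_n$ are replaced by $k(\rho u)$ and $\rho h_n$ with $\rho>0$. By (5) we may therefore assume that, for some $0<\beta\le1$ and $R<\infty$,

$$\beta I_{[\|u\|\le1]}\le k(u)\le I_{[\|u\|\le R]},\tag{6}$$

where $I$ denotes an indicator.

Fix $n$ and put $h=h_n$. In the two lemmas and their corollary, $X_0,\dots,X_n$ are arbitrary points of $\mathbb R^d$, not necessarily distinct. Indices run from $0$ to $n$. Define the leave-one-out weights by $W_{ii}=0$ and

$$W_{ij}=\frac{k((X_j-X_i)/h)}{\sum_{l\ne i}k((X_l-X_i)/h)},\qquad j\ne i.\tag{7}$$

Each row of this nonnegative matrix either sums to one or vanishes, and $W_{ij}=0$ when $\|X_i-X_j\|>Rh$.

Partition $\mathbb R^d$ into the *cells* $h(a+[0,1)^d)$, $a\in\mathbb Z^d$. Let $N_i$ be the number of indices $j$, including $i$, for which $X_j$ lies in the cell of $X_i$.

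**LEMMA 1.** *For every $z\in\mathbb R^d$ and $r>0$,*

$$\sum_{i:\,\|X_i-z\|\le r}\frac1{N_i}\le(2+2r/h)^d.$$

**PROOF OF LEMMA 1.** Each cell contributes at most one to the sum, and a cube of side $2r$ meets at most $(2+2r/h)^d$ cells. ∎

**LEMMA 2.** *For all $i$ and $j$, $W_{ij}\le2/(\beta N_i)$. Row $i$ can vanish only if $N_i=1$.*

**PROOF OF LEMMA 2.** Both claims are trivial if $N_i=1$. Points in the same cell are within distance $h$ of each other, so for $N_i\ge2$ the denominator of (7) is at least $\beta(N_i-1)\ge\beta N_i/2$. The numerator is at most one. ∎

**COROLLARY.** *Put $\gamma=2(2+2R)^d/\beta$. For all real $y_0,\dots,y_n$ and all $p\ge1$,*

$$\sum_i\Big|\sum_jW_{ij}y_j\Big|^p\le\sum_j|y_j|^p\sum_iW_{ij}\le\gamma\sum_j|y_j|^p.\tag{8}$$

The first inequality is Jensen's. The second follows from Lemma 2 and from Lemma 1 with $z=X_j$ and $r=Rh$.

**PROOF OF THEOREM 1.** Put $(X_0,Y_0)=(X,Y)$. Consider responses $Z=f(X,Y)$, where $f$ is Borel and $\|Z\|_p=(E\{|Z|^p\})^{1/p}<\infty$. Write $Z_j=f(X_j,Y_j)$ and $m_Z(x)=E\{Z\mid X=x\}$, and set

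$$\Delta_i(Z)=\sum_jW_{ij}Z_j-m_Z(X_i),\qquad D_{np}(Z)=\Big(\frac1{n+1}\sum_iE\{|\Delta_i(Z)|^p\}\Big)^{1/p}.$$

We have $\Delta_0(Y)=m_n(X)-m(X)$, and by symmetry all the $\Delta_i(Y)$ have the same distribution. Hence

$$J_{np}=D_{np}(Y)^p.\tag{9}$$

Since $\Delta_i$ is linear in $Z$, $D_{np}$ is a seminorm. Minkowski's inequality, (8) and $\|m_Z(X)\|_p\le\|Z\|_p$ give

$$D_{np}(Z)\le(\gamma^{1/p}+1)\|Z\|_p\qquad\text{for all }n.\tag{10}$$

We approximate $Y$ by a more convenient response. Given $\varepsilon>0$, take $t$ so large that $Y'=YI_{[|Y|\le t,\ \|X\|\le t]}$ satisfies $\|Y-Y'\|_p<\varepsilon$. Use a version of $m_{Y'}$ with $|m_{Y'}(x)|\le tI_{[\|x\|\le t]}$. Choose a continuous $g$ of compact support with $\|m_{Y'}(X)-g(X)\|_p<\varepsilon$, and let

$$Z=Y'-m_{Y'}(X)+g(X).$$

Then $\|Y-Z\|_p<2\varepsilon$ and $m_Z=g$. For some constant $c>0$, both $|Z|$ and $|g(X)|$ are at most $cI_{[\|X\|\le c]}$. By uniform continuity,

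$$\omega_n=\sup_{\|x-x'\|\le Rh_n}|g(x)-g(x')|\to0.$$

Now condition on $X_0,\dots,X_n$. The $Z_j$ are then independent, with means $g(X_j)$ and variances at most $c^2$. If row $i$ sums to one, the conditional mean of $\Delta_i(Z)$ is $\sum_jW_{ij}(g(X_j)-g(X_i))$, which is at most $\omega_n$ in absolute value. By Lemma 2, its conditional variance is at most $c^2\sum_jW_{ij}^2\le2c^2/(\beta N_i)$. If row $i$ vanishes, then $N_i=1$ and $\Delta_i(Z)^2=g(X_i)^2\le c^2/N_i$. In either case $\Delta_i(Z)=0$ when $\|X_i\|>c+Rh$. Thus

$$E\{\Delta_i(Z)^2\mid X_0,\dots,X_n\}\le\omega_n^2+\frac{2c^2}{\beta N_i}\,I_{[\|X_i\|\le c+Rh]}.$$

Average over $i$, apply Lemma 1 with $z=0$ and $r=c+Rh$, and take expectations. By (4),

$$D_{n2}(Z)^2\le\omega_n^2+\frac{2c^2}{\beta}\cdot\frac{(2+2R+2c/h_n)^d}{n+1}\to0.\tag{11}$$

For $p\le2$ we have $D_{np}(Z)\le D_{n2}(Z)$. For $p>2$ we have $D_{np}(Z)^p\le(2c)^{p-2}D_{n2}(Z)^2$, because $|\Delta_i(Z)|\le2c$. So $D_{np}(Z)\to0$, and (10) yields

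$$\limsup_nD_{np}(Y)\le\limsup_nD_{np}(Y-Z)\le2(\gamma^{1/p}+1)\varepsilon.$$

Let $\varepsilon\to0$ and use (9). ∎

## 3. Bayes risk consistency with dependent designs

The independence of the design points was needed above only for the symmetry in (9). Suppose instead that, for each $n$,

(12) *each of $X_0,\dots,X_n$ has law $\mu$, and given these points $Y_0,\dots,Y_n$ are independent, with $Y_i$ drawn from the conditional law of $Y$ given $X=x$, evaluated at $x=X_i$.*

The joint law of the $X_i$ is otherwise unrestricted. Each pair $(X_i,Y_i)$ is still distributed as $(X,Y)$, which gives (10), and the conditional calculation leading to (11) is unchanged. Therefore (3)–(5) and (12) imply

$$\frac1{n+1}\sum_iE\Big\{\Big|\sum_jW_{ij}Y_j-m(X_i)\Big|^p\Big\}\to0.\tag{13}$$

If $X_0,\dots,X_n$ are exchangeable, the terms of this average are equal, so that $E\{|m_n(X_0)-m(X_0)|^p\}\to0$.

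For discrimination, let $Y$ be a label in $\{1,\dots,M\}$ and put $\eta_l(x)=P\{Y=l\mid X=x\}$. The Bayes risk is $L^*=1-E\{\max_l\eta_l(X)\}$. The kernel rule assigns to $X_i$ a label $G_i$ that maximizes the vote

$$V_{il}=\sum_jW_{ij}I_{[Y_j=l]}$$

over $l$. Ties may be broken by any measurable function of the design and of the labels other than $Y_i$.

**THEOREM 2.** *Under* (4), (5) *and* (12),

$$\frac1{n+1}\sum_iP\{G_i\ne Y_i\}\to L^*.$$

*If the design points are exchangeable, then also $P\{G_0\ne Y_0\}\to L^*$.*

**PROOF OF THEOREM 2.** Conditioning on the design and on the other labels gives $P\{G_i\ne Y_i\}=1-E\{\eta_{G_i}(X_i)\}$. For every $l\ne G_i$, the inequality $V_{il}\le V_{iG_i}$ implies

$$\eta_l(X_i)-\eta_{G_i}(X_i)\le|\eta_l(X_i)-V_{il}|+|V_{iG_i}-\eta_{G_i}(X_i)|.$$

This gives the usual bound for a plug-in rule (compare Stone (1977)),

$$0\le P\{G_i\ne Y_i\}-L^*\le\sum_{l=1}^ME\{|V_{il}-\eta_l(X_i)|\}.$$

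Average over $i$ and apply (13), with $p=1$, to each response $I_{[Y=l]}$. For an exchangeable design the right-hand side does not depend on $i$, which proves the second assertion. ∎

For independent observations, the second assertion is Theorem 2 of Devroye and Wagner (1980). For dependent observations, (13) and Theorem 2 concern prediction at a deleted design point. They cannot in general be extended to a fresh, independent test point, as the case $X_0=\dots=X_n$ shows.
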